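# WEIGHTED MATROID INTERSECTION WITH $\tilde O(n\sqrt r\log W)$ EXPECTED INDEPENDENCE QUERIES

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the maximum-weight matroid intersection problem for two matroids given by independence oracles. Let $n$ be the size of the ground set, let $r$ be the maximum size of a common independent set, and let the weights be integers of absolute value at most $W\ge 2$. We give a randomized algorithm that always finds an optimal solution and makes $\tilde O(n\sqrt r\log W)$ queries in expectation. The best published bounds are $\tilde O(nr\log W)$ for this problem and $\tilde O(nr^{3/4})$ for its unweighted case. As a consequence, the matroid intersection problem with priority constraints of Kamiyama (2013) can be solved with $\tilde O(n\sqrt r)$ expected queries. Our bounds count oracle queries only. The remaining computation uses exact real arithmetic and continuous random variables.

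**Keywords:** Discrete optimization, matroid intersection, query complexity, shortest path, randomized algorithm

## 1. Introduction

Suppose that two matroids on a ground set $E$ of size $n$ are given. We may ask for a common independent set of maximum size. More generally, we may first maximize the number of elements taken from a given subset $A$, and then the size. Still more generally, we may ask for a common independent set of maximum weight. The second problem is the matroid intersection problem with priority constraints. Kamiyama [16] introduced it as a matroid version of rank-maximal matching [15] with two ranks, and showed that unweighted augmenting paths suffice to solve it. This leads to the question of whether priorities, and weights in general, make matroid intersection more expensive.

We study this question in terms of the number of oracle queries. Let $r$ be the maximum size of a common independent set, and let the weights be integers bounded by $W$. The best published bounds known to us are as follows.

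| | Rank oracle | Independence oracle |
|---|---|---|
| Maximum size | $\tilde O(n\sqrt r)$ [7] | $\tilde O(nr^{3/4})$ [4] |
| Maximum weight | $\tilde O(nr^{3/4}\log W)$ [24] | $\tilde O(nr\log W)$ [9] |

The last entry, due to Ene and Nguyen, improved the $\tilde O(n^2\log W)$ bound of [18]. Huang, Kakimura and Kamiyama [14] reduced the weighted problem to $W$ unweighted problems, which gives $\tilde O(nr^{3/4}W)$ independence queries. Whether a subquadratic number of independence queries suffices, with polylogarithmic dependence on $W$, was left open by Tu [24] (also, see [5]).

In this paper, we prove that $\tilde O(n\sqrt r\log W)$ independence queries suffice in expectation (Theorem 5.1). Thus, for randomized algorithms and polynomially bounded weights, the hardest case in the table meets the bound for the easiest one up to logarithmic factors.

We use the known framework of weight splitting and scaling [10, 11]. In each scale, we first find two optimal bases that differ in $O(\sqrt r)$ elements, and then make them equal by shortest augmenting paths. The difficulty is that an independence oracle is one-sided. Binary search tells us which element leaves a base when a given element enters, but not which element can replace a given one. We deal with this in three steps.

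1. We compute shortest paths in an exchange graph with $\tilde O(n)$ queries.
2. We find a good weight splitting by a Hamiltonian-type random process. In this process, the order of the prices changes only when one price is raised, so one-sided search is enough.
3. We recover two suitable bases from the splitting. For randomly perturbed weights, the level sets of a splitting form a graph with few independent cycles, and this allows us to shrink the instance.

The remaining sections are arranged as follows. Section 2 fixes notation and the oracle model. Section 3 reviews weight splittings and augmenting paths. Section 4 treats shortest paths. Section 5 proves the main theorem, and Section 6 discusses what remains open. The sources of the ideas that we borrow are given where they are used.

## 2. Preliminaries

We write $X+e$ for $X\cup\{e\}$ and $X-e$ for $X\setminus\{e\}$. The incidence vector of $X$ is $\chi_X$, and $y(X):=\langle y,\chi_X\rangle$. We denote by $\nu(\mathbf M_1,\mathbf M_2)$ the maximum size of a common independent set of $\mathbf M_1,\mathbf M_2$.

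Throughout, $n\ge2$ is the size of the input ground set. Every auxiliary matroid or directed graph has at most $9n$ elements or vertices. The notation $\tilde O$ hides powers of $\log n$. A number is **polynomially bounded** if it is at most $n^{O(1)}$. All our algorithms are Las Vegas, that is, their outputs are always correct. Besides queries, they use an expected number of operations polynomial in $n$ and $\log W$. These operations are exact arithmetic, comparison and rounding of reals, and sampling of uniform and exponential variables.

Let $B$ be a base of a matroid $\mathbf M$ on $E$. An **exchange** of $B$ is a pair $(b,e)$ such that $b\in B$, $e\notin B$ and $B-b+e$ is a base. We use the following standard facts (see [23, Chapters 39 and 40]).

**(F1)** $B$ is a $y$-maximum base if and only if $y(b)\ge y(e)$ for every exchange $(b,e)$ of $B$.

**(F2)** If $B'$ is a base, then $B\setminus B'$ and $B'\setminus B$ have a perfect matching consisting of exchanges of $B$. Conversely, a set $B'$ with exactly one such matching is a base.

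**(F3)** The $y$-maximum bases are the bases of a matroid $\mathbf M^y$. It is the direct sum of the minors $(\mathbf M|\{y\ge\tau\})/\{y>\tau\}$ over the values $\tau$ of $y$.

A **test** asks whether $I+e$ is independent, where $I$ is known to be independent. We access matroids only through tests. The greedy algorithm needs $|E|$ tests. For each of the following matroids, a test is answered by at most one test for $\mathbf M$.

- A minor of $\mathbf M$ in which a known independent set is contracted.
- The **$\rho$-padding** $\hat{\mathbf M}$. Its ground set is $E\cup Z$, where $Z$ consists of $2\rho$ new elements. A set $I$ is independent in it if $|I|\le\rho$ and $I\cap E$ is independent in $\mathbf M$.
- The matroid $\mathbf M^y$, once a $y$-maximum base $B$ is known. By (F3), it suffices to test whether $e$ can be added to $\{b\in B\mid y(b)>y(e)\}\cup\{b\in I\mid y(b)=y(e)\}$.

So a test costs at most one query to an input oracle, however often these constructions are nested.

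**Lemma 2.1** ([7, 21]). *Given a base $B$, an element $e\notin B$ and an ordered subset $Y$ of $B$, we can find the first $b\in Y$ such that $(b,e)$ is an exchange, or decide that none exists, with $O(\log n)$ tests.*

Indeed, a subset $Y'$ of $B$ contains such an element if and only if $(B\setminus Y')+e$ is independent, so binary search applies.

## 3. Matroid Intersection Problems

We need the following form of the matroid intersection theorem.

**Theorem 3.1** ([8]). *If $x$ lies in the independent set polytopes of both $\mathbf M_1$ and $\mathbf M_2$, then $x(E)\le\nu(\mathbf M_1,\mathbf M_2)$.*

In the rest of this section, $\mathbf M_1,\mathbf M_2$ have $m$ elements and a common base, and $w$ is an integer weight vector. A vector $y$ defines the **splitting** $y_1:=y$, $y_2:=w-y$. For $a\in\{1,2\}$, let $f_a(q)$ be the maximum $q$-weight of a base of $\mathbf M_a$, and define
$$f(y):=f_1(y_1)+f_2(y_2).$$
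Then $w(B)\le f(y)$ for every common base $B$.

A **partial solution** $(y,B_1,B_2)$ consists of an integer vector $y$ and a $y_a$-maximum base $B_a$ of $\mathbf M_a$ for each $a$. If $B_1=B_2$, then $w(B_1)=f(y)$, and $B_1$ is a maximum-weight common base. The **exchange graph** of a partial solution has the ground set as its vertex set, and it has

- an arc $(b,e)$ of type 1 and length $y_1(b)-y_1(e)$ for each exchange $(b,e)$ of $B_1$;
- an arc $(e,b)$ of type 2 and length $y_2(b)-y_2(e)$ for each exchange $(b,e)$ of $B_2$.

All lengths are nonnegative by (F1). The next lemma is essentially known [11, 24]. We include a proof because we need the bound on $\delta$.

**Lemma 3.1.** *Suppose that $B_1\ne B_2$. Let $d(e)$ be the distance from $B_1\setminus B_2$ to $e$, and let $\delta$ be the minimum of $d$ on $B_2\setminus B_1$. Then $\delta\le f(y)-w(B)$ for every common base $B$.*

*Let $P$ be a path of length $\delta$ from $B_1\setminus B_2$ to $B_2\setminus B_1$ with the fewest arcs. Define $y':=y+\min\{d,\delta\}$, and obtain $B'_a$ from $B_a$ by making the exchanges of type $a$ on $P$. Then $(y',B'_1,B'_2)$ is a partial solution, $|B'_1\setminus B'_2|=|B_1\setminus B_2|-1$, and $f(y')\le f(y)$.*

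*Proof.* By (F2), arcs of type 1 match $B_1\setminus B$ to $B\setminus B_1$, and arcs of type 2 match $B\setminus B_2$ to $B_2\setminus B$. These two matchings have total length $f(y)-w(B)$. In their union, out-degree minus in-degree equals $\chi_{B_1}-\chi_{B_2}$. So the union contains a path from $B_1\setminus B_2$ to $B_2\setminus B_1$, which proves the bound on $\delta$.

Put $d':=\min\{d,\delta\}$. Passing to $y'$ adds $d'(u)-d'(v)$ to the length of each arc $(u,v)$. The new lengths are nonnegative and vanish on $P$. Thus $B_a$ is a base of $\mathbf M_a^{y'_a}$, and its exchanges in this matroid are the arcs of type $a$ with new length zero. By the choice of $P$, no such arc is a shortcut of $P$. So the arcs of type $a$ on $P$ form the unique matching required in (F2), and $B'_a$ is $y'_a$-maximum.

If $P$ runs from $s$ to $t$, then $\chi_{B'_1}-\chi_{B'_2}=\chi_{B_1}-\chi_{B_2}-\chi_{\{s\}}+\chi_{\{t\}}$. Finally, $f(y')-f(y)=d'(B_1\setminus B_2)-d'(B_2\setminus B_1)\le0$. □

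Let $D$ be a directed graph with arc lengths $\ell$. A **relaxation** from a vertex set $X$ to a vertex set $Y$ takes labels $d$ on $X$. For each $v\in Y$, it returns the minimum of $d(u)+\ell(u,v)$ over the arcs $(u,v)$ with $u\in X$, together with a minimizing arc. Its **cost** is $|X|+|Y|$. Procedures similar to the following one appear in [24, 26].

**Lemma 3.2.** *Replace each length $\ell$ in the exchange graph by $m\ell+1$. A relaxation in this graph or in its reverse can be performed with $O((|X|+|Y|)\log n)$ tests.*

*Proof.* For arcs of type 1, order $X\cap B_1$ by increasing $d(b)+my_1(b)$, and apply Lemma 2.1 to each $e\in Y\setminus B_1$.

For arcs of type 2, scan the elements $e$ of $X\setminus B_2$ by increasing $d(e)-my_2(e)$. For each $e$, use Lemma 2.1 repeatedly to find its out-neighbors in $Y\cap B_2$ that have not been found before. Each vertex is then found through a minimizing arc of type 2. There are at most $|Y|$ successful searches and at most $|X|$ unsuccessful ones.

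In the reverse graph, the two types change roles. □

## 4. Ordered Covers and Shortest Paths

In this section, we prove the following theorem.

**Theorem 4.1.** *Let $D$ be a directed graph on a set $V$ of $m$ vertices, with positive integer arc lengths, that is accessed by relaxations in $D$ and in its reverse. Let $S\subseteq V$, and let $R\ge2$ be a polynomially bounded integer. We can find all distances from $S$ that are less than $R$, with corresponding shortest paths, at expected cost $\tilde O(m)$.*

An **$L$-cover** of a directed graph is a sequence of nonempty vertex sets $C_1,C_2,\ldots$ with the following property. From every path of length less than $L$, we can delete arcs so that the resulting subpaths lie, in order, in sets with strictly increasing indices. A single vertex counts as a path.

This is a version of the path covers of Haeupler, Jiang and Saranurak [12] and the padded decompositions of Li [19]. Our construction follows their ball growing, with sampling as in [2]. Related uses of decompositions at many scales appear in [1, 13], and Lemma 4.2 adapts an idea of [6]. The additional issue here is that the covers must be built by relaxations alone.

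Define
$$J:=\lceil\log_2R\rceil,\qquad h:=\lceil\log_{6/5}(3m)\rceil+1,\qquad K:=2Jh,\qquad \alpha:=4hK.$$
Let $D_0:=D$ and $\mu_0(v):=1$ for each vertex $v$. For $j=1,\ldots,J$, we will construct a $2^j$-cover $\mathcal C_j$ of $D_{j-1}$. The graph $D_j$ is obtained from $D_{j-1}$ by adding arcs of length $\alpha2^j$ in both directions between any two vertices in a common member of $\mathcal C_j$. We define $\mu_j(v)$ to be $\mu_{j-1}(v)$ times the number of members of $\mathcal C_j$ containing $v$. We require that
$$\operatorname{dist}_D(u,v)\le\alpha2^j\ \text{ if $u,v$ lie in a common member of }\mathcal C_j,\qquad \mu_j(V)\le\exp(1/J)\,\mu_{j-1}(V).\tag{4.1}$$

It follows that all the graphs $D_j$ have the same distances, that $1\le\mu_{j-1}\le\mu_j$, and that $\mu_j(V)\le3m$. The added arcs are known, so a relaxation in $D_j$ costs the same as one in $D$.

In the next two lemmas, we assume that $\mathcal C_1,\ldots,\mathcal C_j$ are given, where $j\ge0$, and that $U\subseteq V$. Both lemmas also hold for the reverse graphs, because we can reverse the covers.

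**Lemma 4.1.** *Let $0\le i\le j$, and let $d$ be labels on $U$. At cost $\tilde O(\mu_i(U))$, we can compute labels $\tilde d$ such that*

*(a) $\tilde d(v)\ge\min_{u\in U}\{d(u)+\operatorname{dist}_{D_j[U]}(u,v)\}$ for every $v\in U$, and*

*(b) $\tilde d(v)\le d(u)+2\alpha\,\ell(P)$ for every path $P$ from $u$ to $v$ in $D_j[U]$ with $\ell(P)<2^i$.*

*Proof.* If $i=0$, we do nothing. Otherwise, let $U_1,U_2,\ldots$ be the nonempty intersections of $U$ with the members of $\mathcal C_i$, in order. We keep one label for each vertex, and process this sequence as follows.

- If the sequence has at least two terms, process its first half. Then lower the labels by a relaxation from the union of the first half to the union of the second half. Then process the second half.
- If it has one term $U_s$, lower every label in $U_s$ to at most the smallest label in $U_s$ plus $\alpha2^i$. Then apply the lemma recursively to $U_s$ and $i-1$.

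Labels are lowered only along arcs of $D_j[U]$, so (a) holds.

A path $P$ as in (b) uses only arcs of $D_{i-1}$, because arcs added later are too long. So it splits into subpaths lying in sets $U_s$ with increasing indices. Consider such a subpath $P'$ in $U_s$. After $U_s$ is processed, the label of its last vertex is at most the earlier label of its first vertex plus $2\alpha\ell(P')$. This follows from the lowering step if $\ell(P')\ge2^{i-1}$, and from the recursion otherwise. The arc joining two consecutive subpaths is relaxed after the first of their sets is processed and before the second. This proves (b).

The cost outside the recursion on $i$ is $O(\log n)\sum_s|U_s|$. Since $\sum_s|U_s|\le\sum_s\mu_{i-1}(U_s)=\mu_i(U)$, the total cost is $O(i\,\mu_i(U)\log n)$. □

**Lemma 4.2.** *Let $S\subseteq U$, and let $\lambda$ be a positive integer. We can find all distances from $S$ in $D_j[U]$ that are less than $\lambda2^j$ at cost $\tilde O((\lambda+\alpha)\mu_j(U))$.*

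*Proof.* Let $\delta(v)$ be the distance from $S$ to $v$. Start with labels $d=0$ on $S$ and $d=\infty$ elsewhere. We always have $d\ge\delta$. We describe a procedure $\mathrm{Settle}(X,\tau,i)$ that finds the vertices with $\tau\le\delta<\tau+2^i$ and makes their labels exact. It assumes that

- $X$ contains all these vertices and no vertex with $\delta<\tau$;
- $d(v)\le\delta(u)+\ell(u,v)$ for every arc $(u,v)$ with $\delta(u)<\tau$ and $v\in X$.

If $i=0$, the required vertices are those of $X$ with label $\tau$, since lengths are positive. If $i\ge1$, apply Lemma 4.1 to $X$, $i$ and a copy of the labels, and define
$$X':=\{v\in X\mid\tilde d(v)<\tau+2\alpha2^i\}.$$
Call $\mathrm{Settle}(X',\tau,i-1)$, and let $F$ be the set that it finds. Lower the labels by a relaxation from $F$ to $X'\setminus F$. Then call $\mathrm{Settle}(X'\setminus F,\tau+2^{i-1},i-1)$.

For correctness, it suffices to show that $X'$ contains every required vertex $v$. Let $u$ be the first vertex with $\delta(u)\ge\tau$ on a shortest path to $v$. Then $d(u)=\delta(u)$, and the subpath from $u$ to $v$ lies in $X$ and has length less than $2^i$. By (b),
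$$\tilde d(v)\le\delta(u)+2\alpha(\delta(v)-\delta(u))<\tau+2\alpha2^i.$$

At the top level, we call the procedure with $i=j$ and $\tau=0,2^j,\ldots,(\lambda-1)2^j$. Here $X$ is the set of vertices not yet found. After each call, we relax from the vertices found to the remaining ones.

By (a), every $v\in X'$ satisfies $\tau\le\delta(v)<\tau+2\alpha2^i$. For fixed $i$, the values of $\tau$ are distinct multiples of $2^i$. So a vertex belongs to $X'$ in at most $2\alpha$ calls of level $i$, and hence to $X$ in at most $4\alpha$ calls of level $i-1$. Summing the costs in Lemma 4.1 gives the bound. □

**Lemma 4.3.** *Given $\mathcal C_1,\ldots,\mathcal C_{j-1}$, with probability at least $1-1/(2J)$ we can construct a cover $\mathcal C_j$ satisfying (4.1) at cost $\tilde O(m)$.*

*Proof.* Put $L:=2^j$, $Q:=hKL$ and $\mu:=\mu_{j-1}$. We start with the sequence $(V)$ and repeatedly replace each set $U$ that is not yet final by two or three sets. Empty sets are discarded.

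Let $\mathrm{Out}(S,t)$ and $\mathrm{In}(S,t)$ be the sets of vertices at distance at most $t$ from $S$ and to $S$, respectively, in $D_{j-1}[U]$. Cutting a path just before its first vertex in $\mathrm{Out}(S,t)$ shows that
$$\bigl(U\setminus\mathrm{Out}(S,t),\ \mathrm{Out}(S,t+L)\bigr)\tag{4.2}$$
is an $L$-cover of $D_{j-1}[U]$. Symmetrically, so is $(\mathrm{In}(S,t+L),\,U\setminus\mathrm{In}(S,t))$. We call $t$ **thin** for such a cover if the intersection of its two sets has weight at most $\mu(U)/K$. Among any $K$ consecutive multiples of $L$, at least one is thin.

Sample $O(\log n)$ vertices of $U$ with probabilities proportional to $\mu$, and compute both balls of radius $Q$ around each sample. This gives estimates of $\mu(\mathrm{Out}(v,Q))/\mu(U)$ and $\mu(\mathrm{In}(v,Q))/\mu(U)$ for every $v\in U$. Suppose that all estimates have error at most $1/24$.

*Case 1: both estimates exceed $5/8$ for some vertex $v$.* Then each of its two balls has weight at least $7\mu(U)/12$, so their intersection has weight at least $\mu(U)/6$. Choose thin radii $t,t'\in[Q,Q+(K-1)L]$ for the out-balls and in-balls of $v$. Replace $U$ by
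$$U\setminus\mathrm{Out}(v,t),\qquad\mathrm{Out}(v,t+L)\cap\mathrm{In}(v,t'+L),\qquad\mathrm{Out}(v,t+L)\setminus\mathrm{In}(v,t').$$
Applying the two cutting rules in turn shows that this is an $L$-cover. Any two vertices of the middle set are at distance at most $4Q=\alpha L$ in $D$, and we declare this set final. The other two sets have weight at most $5\mu(U)/6$.

*Case 2: there is no such vertex.* By symmetry, we may assume that the set $S_0$ of vertices whose out-estimate is at most $5/8$ has weight at least $\mu(U)/2$. Each $v\in S_0$ satisfies $\mu(\mathrm{Out}(v,Q))\le2\mu(U)/3$. For $k=0,1,\ldots$, we maintain a subset $S_k$ of $S_0$ with
$$\mu(\mathrm{Out}(S_k,kKL))\ge\mu(U)/3.$$
If $\mu(\mathrm{Out}(S_k,(k+1)KL))\le2\mu(U)/3$, we stop. Otherwise, we split $S_k$ into two halves by cardinality. For one half, the out-ball of radius $(k+1)KL$ has weight at least $\mu(U)/3$, and we take this half as $S_{k+1}$. We stop at the latest when $S_k$ is a singleton, so $k\le h-1$. We then replace $U$ by (4.2), with $S=S_k$ and a thin $t\in[kKL,(k+1)KL-L]$. Both sets have weight at most $2\mu(U)/3$.

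Since $\mu\ge1$ and $\mu(V)\le3m$, the process ends within $h$ rounds. Each round multiplies the total weight by at most $1+2/K$, and $(1+2/K)^h\le\exp(1/J)$. So (4.1) holds.

For each $U$, we compute $O(\log n)$ balls of radius at most $2Q=\alpha2^{j-1}$. By Lemma 4.2, this costs $\tilde O(\mu(U))$, which sums to $\tilde O(m)$. At most $3mh$ sets are processed. So Hoeffding's inequality gives the required probability that all estimates are accurate. □

*Proof of Theorem 4.1.* Construct $\mathcal C_1,\ldots,\mathcal C_J$, and apply Lemma 4.2 with $U=V$, $j=J$ and $\lambda=1$. Abandon the run if it exceeds the bounds above. It succeeds with probability at least $1/2$.

Give label $R$ to each vertex that was not found. With one more relaxation, check that $d=0$ on $S$ and that
$$d(v)=\min\Bigl\{R,\ \min_{(u,v)\in D}\bigl(d(u)+\ell(u,v)\bigr)\Bigr\}\qquad(v\notin S).$$
Since lengths are positive, the only solution of these equations is $\min\{R,\operatorname{dist}_D(S,\cdot)\}$. The minimizing arcs give shortest paths. If the run is abandoned or the check fails, we start again. □

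## 5. Main Results

We now state the main theorem. Its proof occupies the three subsections below.

**Theorem 5.1.** *Let $\mathbf M_1,\mathbf M_2$ be matroids on $n$ elements with $r:=\nu(\mathbf M_1,\mathbf M_2)\ge1$. Let $w$ be an integer vector with $\|w\|_\infty\le W$, where $W\ge2$. In the model of Section 2, there is a Las Vegas algorithm that finds a maximum-weight common independent set with $\tilde O(n\sqrt r\log W)$ independence queries in expectation.*

For a partition $E_1,\ldots,E_k$ of $E$, a common independent set $I$ is **rank-maximal** if $(|I\cap E_1|,\ldots,|I\cap E_k|)$ is lexicographically maximum. The problem of [16] is the case $k=2$. Giving weight $(n+1)^{k-i}$ to the elements of $E_i$, we obtain the following corollary.

**Corollary 5.1.** *In the same model, a rank-maximal common independent set can be found with $\tilde O(kn\sqrt r)$ expected independence queries. In particular, $\tilde O(n\sqrt r)$ expected queries suffice for the maximum-size problem and for the problem with priority constraints.*

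### 5.1. Finding a good splitting

In this subsection, $\mathbf M_1,\mathbf M_2$ have $m$ elements and the same rank $\rho\ge1$. We assume that $0<\Delta\le\rho$ and that $1/\Delta$ is polynomially bounded.

A **fractional pair** is a pair $x=(x_1,x_2)$ with $x_a$ in the base polytope of $\mathbf M_a$. Define
$$G_a(q):=f_a(q)-\langle q,x_a\rangle,\qquad\gamma(y,x):=G_1(y_1)+G_2(y_2).$$
The function $G_a$ is nonnegative and convex. It is unchanged when a constant is added to all coordinates, and
$$|G_a(q)-G_a(q')|\le2\rho\|q-q'\|_\infty.\tag{5.1}$$
The gap $\gamma$ is convex in $y$ and affine in $x$.

**Lemma 5.1.** *Let $w,y^\circ$ be real vectors, let $x$ be a fractional pair, and let $\Gamma>0$ satisfy $\gamma(y^\circ,x)\le\Gamma$. With $\tilde O(m\rho/\Delta)$ expected tests, we can find a vector $y'$ and a fractional pair $x'$ such that*
$$\gamma(y',x')\le0.9\,\Gamma,\qquad\|x'_1-x'_2\|_1\le\|x_1-x_2\|_1+\Delta,\qquad\|y'-y^\circ\|_\infty\le20\Gamma/\Delta.$$

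The process in the proof borrows three devices from Monte Carlo sampling: an $\ell_1$ kinetic energy [22], jump rates given by partial derivatives [3], and overrelaxed moves across a slice [20]. For Hamiltonian dynamics as a way to accelerate smooth convex optimization, see [25].

*Proof.* The statement is invariant under scaling $w,y^\circ,\Gamma$ together. So we may assume that $\Gamma=cm\log n$ for a large constant $c$. Define
$$T:=20\Gamma/\Delta,\qquad\Lambda:=m/\rho,\qquad\Theta:=m\log(\Gamma+T).$$
Since $1/\Delta$ is polynomially bounded, the choice of $c$ makes $\Theta/\Gamma$ as small as we wish. The constants in the terms $O(\Theta)$ below do not depend on $c$.

Let $\psi$ be the piecewise linear function interpolating the values $\psi(k\Lambda)=2^{|k|}$ for $k\in\mathbb Z$. It is convex, and
$$\psi(s)\ge2^{|s|/\Lambda},\qquad|\psi'(s)|\le\psi(s)/\Lambda.\tag{5.2}$$

*The process.* A state is a point $z=(y,p,q_1,q_2)\in\mathbb R^{4m}$. Its energy is
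$$\Phi(z):=\|p\|_1+\sum_{a=1}^2\Bigl(G_a(q_a)+\sum_e\psi\bigl(q_a(e)-y_a(e)\bigr)\Bigr).$$
Let $b_a$ be the incidence vector of the $q_a$-maximum base of $\mathbf M_a$. We ignore null sets, such as the states in which two coordinates of $q_a$ coincide. This is justified because the initial state and the state after each jump have densities (see Claim 5.1).

If $p(e)>0$, put $u(e):=1$ and $a(e):=1$. Otherwise, put $u(e):=-1$ and $a(e):=2$. With $a=a(e)$, define
$$g_e:=\frac{\partial\Phi}{\partial q_a(e)}=b_a(e)-x_a(e)+\psi'\bigl(q_a(e)-y_a(e)\bigr).$$

The initial state is $(y^\circ,0,y^\circ_1,y^\circ_2)$ plus a uniformly random point of $[0,1]^{4m}$. Between jumps, the state follows the flow
$$\dot y=u,\qquad\dot p=(x_1-x_2)-(b_1-b_2),\qquad\dot q_1=\dot q_2=-\mathbf 1.\tag{5.3}$$
Each element $e$ jumps at rate $2\max\{0,-g_e\}$. As a function of the coordinate $q_{a(e)}(e)$, the energy is convex and tends to infinity in both directions. So, when $g_e<0$, exactly one larger value of this coordinate has the same energy. A jump of $e$ raises the coordinate to that value. We run the process until time $T$, and indicate time by a superscript.

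Define $\lambda^\pm:=2\sum_e\max\{0,\pm g_e\}$, so that $\lambda^-$ is the total jump rate. Since $\langle\mathbf 1,b_a-x_a\rangle=0$, we have
$$\langle u,\dot p\rangle=-\langle\mathbf 1+u,\,b_1-x_1\rangle-\langle\mathbf 1-u,\,b_2-x_2\rangle.$$
Along the flow, $G_a(q_a)$ is constant, while $q_1-y_1$ and $q_2-y_2$ have derivatives $-(\mathbf 1+u)$ and $-(\mathbf 1-u)$. Therefore
$$\dot\Phi=-2\sum_eg_e=\lambda^--\lambda^+.\tag{5.4}$$
By (5.2) and $\Phi\ge2m$,
$$\lambda^-+\lambda^+\le2(4\rho+\Phi/\Lambda)\le6\Phi/\Lambda.\tag{5.5}$$
Jumps preserve $\Phi$. So the energy and the jump rate are bounded on $[0,T]$, and there are finitely many jumps almost surely. By (5.1) and $\Lambda\ge1$, the initial energy is at most $\Phi_0:=\Gamma+13m$.

**Claim 5.1.** *At every time, the state has a density that is at most $\pi:=\exp(\Phi_0-\Phi)$.*

*Proof.* The initial density $\sigma_0$ is at most $\pi$. The flow preserves each region in which the orders of the coordinates of $q_1$ and of $q_2$ are fixed. On such a region, the flow for a given time translates $p,q_1,q_2$ by constant vectors, and translates $y$ by a vector that depends only on $p$. So it is a volume-preserving bijection.

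The jump of $e$ is a bijection $z\mapsto z^*$ from $\{g_e<0\}$ to $\{g_e>0\}$ that changes one coordinate. Differentiating $\Phi(z^*)=\Phi(z)$ in that coordinate gives $|g_e(z)|\,dz=g_e(z^*)\,dz^*$. Hence, if the state has density $\sigma$, jumps arrive at $z^*$ with intensity
$$(\mathcal K\sigma)(z^*)=\sum_{e:\,g_e(z^*)>0}2g_e(z^*)\,\sigma(z_e),$$
where $z_e$ is the preimage of $z^*$ under the jump of $e$. Since $\pi(z_e)=\pi(z^*)$, the inequality $\sigma\le\pi$ implies $\mathcal K\sigma\le\lambda^+\pi$.

Let $\sigma_{t,k}$ be the density at time $t$ on the event that at most $k$ jumps have occurred, and put $\sigma_{t,-1}:=0$. Let $\zeta(s)$ be the flow line with $\zeta(t)=z$, and define $\omega(s):=\exp(-\int_s^t\lambda^-(\zeta(s'))\,ds')$. Conditioning on the time of the last jump gives
$$\sigma_{t,k}(z)=\sigma_0(\zeta(0))\,\omega(0)+\int_0^t(\mathcal K\sigma_{s,k-1})(\zeta(s))\,\omega(s)\,ds.$$
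By induction on $k$, the integrand is at most $\lambda^+(\zeta(s))\pi(\zeta(s))\omega(s)$. By (5.4), this is the derivative of $\pi(\zeta(s))\omega(s)$. So $\sigma_{t,k}(z)\le\pi(z)$. Letting $k\to\infty$ proves the claim. □

**Claim 5.2.** *For every $t\le T$, we have $\mathbb E\,\Phi(z^t)\le\Gamma+O(\Theta)$.*

*Proof.* The vector $y^t$ lies in a fixed cube of side $2T+1$. If $\Phi\le k$, then $|p(e)|\le k$ and $|q_a(e)-y_a(e)|\le\Lambda k$ for all $e$ and $a$. Let $j$ be a positive integer and put $k:=\Phi_0+j$. By Claim 5.1,
$$\Pr[k-1<\Phi(z^t)\le k]\le\exp(1-j)\bigl((2T+1)(2k)(2\Lambda k)^2\bigr)^m\le\exp\bigl(O(\Theta)-j/2\bigr).$$
The last step uses $k^{3m}\le\Phi_0^{3m}\exp(3mj/\Phi_0)$ and $\Phi_0\ge6m$. This exponential tail proves the claim. □

*The output.* Let a bar denote the average over $[0,T]$. We take
$$y':=\bar y,\qquad x'_a:=(x_a+\bar b_a)/2.$$
Then $\|y'-y^\circ\|_\infty\le1+T/2\le T$, as required.

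Put $\varepsilon^t:=4m\log_2\Phi(z^t)$. By (5.2), we have $\|q_a-y_a\|_\infty\le\Lambda\log_2\Phi$. So (5.1), applied to the pairs $x$ and $b^t=(b_1^t,b_2^t)$, gives
$$\gamma(y^t,x)+\|p^t\|_1\le\Phi(z^t)+\varepsilon^t,\qquad\gamma(y^t,b^t)\le\varepsilon^t.\tag{5.6}$$
By Claim 5.2 and Jensen's inequality, $\mathbb E\,\varepsilon^t=O(\Theta)$. Let $\kappa$ be the average of $\|p^t\|_1$. Convexity and the first inequality in (5.6) give
$$\mathbb E\,\gamma(\bar y,x)\le\Gamma-\mathbb E\,\kappa+O(\Theta).\tag{5.7}$$

Next, note that $\gamma(y,b)=f(y)-\langle w,b_2\rangle-\langle y,b_1-b_2\rangle$. So the convexity of $f$ and the second inequality in (5.6) give
$$\gamma(\bar y,\bar b)\le\bar\varepsilon+\frac1T\int_0^T\langle y^t-\bar y,\,b^t_1-b^t_2\rangle\,dt=\bar\varepsilon-\frac1T\int_0^T\langle y^t-\bar y,\,\dot p^t\rangle\,dt.$$
We integrate by parts. We have $\langle\dot y,p\rangle=\|p\|_1$, and $\|y^t-\bar y\|_\infty\le T/2$ for $t\in\{0,T\}$. Hence
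$$\gamma(\bar y,\bar b)\le\bar\varepsilon+\kappa+\tfrac12\bigl(\|p^0\|_1+\|p^T\|_1\bigr).$$
By Claim 5.2, the expectation of the right side is at most $\mathbb E\,\kappa+\Gamma/2+O(\Theta)$. When we average this with (5.7), the term $\mathbb E\,\kappa$ cancels, and we obtain
$$\mathbb E\,\gamma(y',x')\le\tfrac34\Gamma+O(\Theta)\le0.8\,\Gamma.$$

By (5.3), $x'_1-x'_2=x_1-x_2-(p^T-p^0)/(2T)$. The expected $\ell_1$-norm of the last term is at most $\Gamma/T=\Delta/20$. By Markov's inequality, the first two conclusions of the lemma hold together with probability at least $1-8/9-1/20>0.06$. We check them with $O(m)$ tests, and repeat the run if necessary.

*The number of tests.* We find the initial bases greedily. The flow does not change the bases, so the flow and the piecewise constant jump rates are computed without tests.

Consider a jump of $e$, and let $B$ be the current base of $\mathbf M_a$, where $a=a(e)$. If $e\in B$, then $B$ remains optimal as $q_a(e)$ grows. If $e\notin B$, use Lemma 2.1 to find an exchange $(b,e)$ with $q_a(b)$ minimum. If none exists, then $e$ is a loop and $B$ remains optimal. Otherwise, by (F1) and (F2), $B$ is optimal until $q_a(e)$ reaches $q_a(b)$, and $B-b+e$ is optimal afterwards. Thus $O(\log n)$ tests determine $\Phi$ on the whole ray, and hence the jump and the new base.

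By (5.5) and Claim 5.2, the expected number of jumps is $O(T\Gamma/\Lambda)=\tilde O(m\rho/\Delta)$. □

**Lemma 5.2.** *Let $w,y^\circ$ be integer vectors, and let a common base $B$ be given such that $f(y^\circ)-w(B)$ is polynomially bounded. With $\tilde O(m\rho/\Delta)$ expected tests, we can find an integer vector $y$ such that $f(y)-w(B)$ is polynomially bounded and*
$$\nu(\mathbf M_1^{y_1},\mathbf M_2^{y_2})\ge\rho-\Delta.$$

*Proof.* Start with $x=(\chi_B,\chi_B)$, for which $\gamma(y^\circ,x)=f(y^\circ)-w(B)$. Apply Lemma 5.1 $s=O(\log n)$ times, with $\Delta/s$ in place of $\Delta$. We obtain $y'$ and $x$ with $\gamma(y',x)\le\Delta/4$ and $\|x_1-x_2\|_1\le\Delta$. Moreover, $\|y'-y^\circ\|_\infty$ is polynomially bounded.

Let $y:=\lfloor y'+\theta\mathbf 1\rfloor$, where $\theta$ is uniform in $[0,1)$. Then $y_2=\lceil y'_2-\theta\mathbf 1\rceil$. Both roundings are monotone, so a $y'_a$-maximum base is also $y_a$-maximum by (F1). Since $\mathbb E\,y=y'$, it follows that $\mathbb E\,\gamma(y,x)=\gamma(y',x)$. We resample $\theta$ until $\gamma(y,x)\le\Delta/2$. Since $f(y)\le f(y^\circ)+2\rho\|y-y^\circ\|_\infty$, the number $f(y)-w(B)$ is polynomially bounded.

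Because $y_a$ is integral, a base of weight $f_a(y_a)-k$ becomes $y_a$-maximum after at most $k$ improving exchanges. Apply this to each base in a convex decomposition of $x_a$. This shows that there are points $\hat x_a$ in the base polytopes of $\mathbf M_a^{y_a}$ with
$$\|\hat x_1-x_1\|_1+\|\hat x_2-x_2\|_1\le2\gamma(y,x)\le\Delta.$$
The coordinatewise minimum of $\hat x_1$ and $\hat x_2$ has sum $\rho-\|\hat x_1-\hat x_2\|_1/2\ge\rho-\Delta$. Theorem 3.1 completes the proof. □

### 5.2. Finding a large common independent set

Lemma 5.2 shows that a large common independent set exists, but does not find one. We find it by using Lemma 5.2 recursively.

Suppose that each of two matroids is a direct sum over a given partition of the ground set. Their **block graph** is the bipartite multigraph whose vertices are the blocks of the two partitions. Each element is an edge joining the two blocks that contain it. The **cycle rank** of a graph is the number of edges outside a spanning forest. The next lemma is a matroid version of the reductions of Karp and Sipser [17].

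**Lemma 5.3.** *Suppose that $\mathbf N_1,\mathbf N_2$ have $m$ elements and a block graph of cycle rank $\beta$. With $O(m)$ tests, we can construct matroids $\mathbf N'_1,\mathbf N'_2$ on at most $6\beta$ elements that are minors of $\mathbf N_1,\mathbf N_2$ up to renaming. Any common independent set of $\mathbf N'_1,\mathbf N'_2$ that is $k$ short of the maximum size can be converted, without tests, into such a set of $\mathbf N_1,\mathbf N_2$.*

*Proof.* We discard empty blocks and apply the following rules as long as possible.

*Rule 1.* Suppose that a block of size at most two contains a loop or a coloop $e$ of its matroid. If $e$ is a loop of either matroid, delete it from both. Otherwise, put $e$ into the solution and contract it in both. This is valid because, if a maximum common independent set omits $e$, we can add $e$ and remove another element of the circuit created in the other matroid.

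When Rule 1 does not apply, every block of size at most two is a pair of parallel elements.

*Rule 2.* Suppose that $\{e,e'\}$ is such a block of $\mathbf N_1$ and $\{e',e''\}$ is such a block of $\mathbf N_2$. If $e=e''$, put $e'$ into the solution and remove both elements. Otherwise, delete $e,e'$ from $\mathbf N_1$ and $e',e''$ from $\mathbf N_2$. Then identify the element $e''$ of the first matroid with the element $e$ of the second, and call it $e^*$.

A common independent set of the new pair gives one of the old pair with one more element. Namely, we replace $e^*$ by $e,e''$ if $e^*$ is present, and add $e'$ otherwise. Conversely, a common independent set of the old pair either contains both $e$ and $e''$, which we replace by $e^*$, or contains at most one of $e,e',e''$, which we remove. So the maximum size decreases by exactly one.

Each application changes $O(1)$ blocks, so $O(m)$ tests suffice in total. In the block graph, the rules delete edges or replace a path of three edges, with inner vertices of degree two, by one edge. So the cycle rank does not increase.

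At the end, all degrees are at least two, and no edge joins two vertices of degree two. Suppose that $m'$ edges remain. The number of vertices is the sum of $1/\deg(u)+1/\deg(v)$ over the edges $uv$, which is at most $5m'/6$. Hence $\beta\ge m'/6$. □

**Lemma 5.4.** *Let $\mathbf M_1,\mathbf M_2$ be matroids on a set $E$ of $m\le3n$ elements, and let an integer $\rho\ge\nu:=\nu(\mathbf M_1,\mathbf M_2)$ be given. Let $\Delta>0$ be such that $1/\Delta$ is polynomially bounded. We can find a common independent set of size at least $\nu-\Delta$ with $\tilde O(m\rho/\Delta)$ expected tests.*

*Proof.* Replace $\rho$ by $\min\{\rho,m\}$. If $\Delta\ge\rho$, return the empty set. Otherwise, form the $\rho$-paddings $\hat{\mathbf M}_1,\hat{\mathbf M}_2$ on $E\cup Z$, and let $k:=|E\cup Z|\le3m$. Define
$$N:=k^{432},\qquad w:=(\rho N+1)\chi_E+\xi,$$
where the $k$ coordinates of $\xi$ are independent and uniform in $\{1,\ldots,N\}$. Apply Lemma 5.2 to the paddings, with $y^\circ=0$, a common base contained in $Z$, and $\Delta/4$. Let $y$ be the result, and put $\mathbf N_a:=\hat{\mathbf M}_a^{y_a}$. By (F3), the level sets of $y_1$ and of $y_2$ define a block graph of $\mathbf N_1,\mathbf N_2$.

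**Claim 5.3.** *With probability at least $1/2$, this block graph has cycle rank at most $m/48$.*

*Proof.* Fix two partitions whose block graph has cycle rank $\beta>m/48$. Suppose that $w$ has a splitting whose two parts are constant on the blocks of the respective partitions. Then the alternating sum of $w$ vanishes on every cycle. So the values of $\xi$ on a spanning forest determine its other $\beta$ values. This event has probability at most $N^{-\beta}\le k^{-3k}$. There are at most $k^{2k}$ pairs of partitions, so a union bound proves the claim, however $y$ depends on $\xi$. □

If the cycle rank is larger, we start again with a new $\xi$. Otherwise, Lemma 5.3 gives an instance with at most $m/8$ elements. We solve it recursively with parameters $\rho$ and $\Delta/4$. This yields a common independent set $I$ of $\mathbf N_1,\mathbf N_2$ of size $\rho-s$, where $s\le\Delta/2$. We return $I\cap E$.

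We show that $|I\cap E|\ge\nu-2s$. For each $a$, choose a set $A_a$ of size $s$, disjoint from $I$, such that $I\cup A_a$ is a $y_a$-maximum base of $\hat{\mathbf M}_a$. Let $I^*$ be a common independent set of $\mathbf M_1,\mathbf M_2$ of size $\nu$. By the augmentation axiom, there is a subset $I_a$ of $I^*\setminus A_a$ such that $|I_a|\ge\nu-s$ and $I_a\cup A_a$ is independent in $\hat{\mathbf M}_a$. Then
$$\nu-2s\le|I_1\cap I_2|\le\rho-s.$$
Since $|Z\setminus(A_1\cup A_2)|\ge2(\rho-s)$, we can add elements of this set to $I_1\cap I_2$ to obtain a set $I'$ of size $\rho-s$. The set $I'\cup A_a$ is a base of $\hat{\mathbf M}_a$, so $y_a(I')\le y_a(I)$ for both $a$. Adding these inequalities gives $w(I')\le w(I)$. Since $\xi(I)\le\rho N$, we obtain $|I\cap E|\ge|I'\cap E|\ge\nu-2s$.

At depth $i$ of the recursion, there are at most $m/8^i$ elements, and the error parameter is $\Delta/4^i$. Its reciprocal remains polynomially bounded. The expected number of tests at this depth is $\tilde O(2^{-i}m\rho/\Delta)$, and summing over $i$ completes the proof. □

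### 5.3. Algorithm and its query complexity

We first delete the elements of negative weight and greedily find an inclusionwise maximal common independent set $I_0$. If it is empty, we return it. Otherwise, put $\rho:=\min\{2|I_0|,n\}$. Then $\rho\le2r$, and every remaining common independent set has size at most $\rho$.

We form the $\rho$-paddings and give weight zero to the elements of $Z$. Every common independent set extends to a common base of the same weight. So it suffices to find a maximum-weight common base, which Algorithm 1 does.

**Algorithm 1**

*Input:* the paddings $\hat{\mathbf M}_1,\hat{\mathbf M}_2$ and the weights $w$.

*Output:* a maximum-weight common independent set of $\mathbf M_1,\mathbf M_2$.

1. Set $y:=0$, and let $B$ consist of $\rho$ elements of $Z$.
2. For $i=\lfloor\log_2W\rfloor,\ldots,1,0$, do the following with the weights $\lfloor w/2^i\rfloor$.
   - (a) Apply Lemma 5.2 with $B$, $y^\circ=2y$ and $\Delta=\sqrt\rho$. Let $y$ be the result.
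   - (b) Apply Lemma 5.4 to $\hat{\mathbf M}_1^{y_1},\hat{\mathbf M}_2^{y_2}$ with $\rho$ and $\Delta=\sqrt\rho$. Extend the result greedily to bases $B_1,B_2$ of these two matroids.
   - (c) While $B_1\ne B_2$, update $(y,B_1,B_2)$ as in Lemma 3.1.
   - (d) Set $B:=B_1$.
3. Return $B\setminus Z$.

*Proof of Theorem 5.1.* We show that after each iteration of Step 2, the weight of $B$ equals $f(y)$. This holds initially for the zero weights, and after the last iteration it proves optimality.

Consider one iteration, and let $w'$ be its weight vector. It equals twice the previous weight vector plus a $0$–$1$ vector. So $f(y^\circ)-w'(B)\le\rho$, and Lemma 5.2 applies. Steps (a) and (b) use $\tilde O(n\sqrt\rho)$ expected tests. They give a partial solution with $|B_1\setminus B_2|\le2\sqrt\rho$ for which $\Gamma:=f(y)-w'(B)$ is polynomially bounded.

By Lemma 3.1, Step (c) makes at most $2\sqrt\rho$ updates. Since $f(y)$ does not increase, we have $\delta\le\Gamma$ in each of them. Let $m\le3n$ be the number of elements. To make an update, we apply Theorem 4.1 to the exchange graph with lengths $m\ell+1$, with $S=B_1\setminus B_2$ and $R=m(\Gamma+1)$.

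A simple path has fewer than $m$ arcs. So dividing the resulting distances by $m$ and rounding down gives every original distance that is at most $\Gamma$. Moreover, a shortest path to $B_2\setminus B_1$ for the new lengths is a path of original length $\delta$ with the fewest arcs. This is all that Lemma 3.1 needs. By Lemma 3.2, one update takes $\tilde O(n)$ expected tests.

When Step (c) ends, $B_1=B_2$, and hence $w'(B_1)=f(y)$. There are $O(\log W)$ iterations, and each test costs at most one independence query. So the expected number of queries is $\tilde O(n\sqrt r\log W)$. □

## 6. Concluding Remarks

We have shown that weighted matroid intersection with integer weights can be solved with $\tilde O(n\sqrt r\log W)$ expected independence queries. In particular, any polylogarithmic number of priority classes can be handled with $\tilde O(n\sqrt r)$ expected queries. We have not tried to reduce the logarithmic factors or the computation outside the oracle.

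Two questions remain. First, randomness is used in Lemmas 4.3, 5.1 and 5.4, and we do not know whether a deterministic algorithm can attain the same bound. Second, our bound for the general rank-maximal problem, which is raised at the end of [16], is linear in the number $k$ of priority classes. Can this problem be solved with $\tilde O(n\sqrt r)$ queries for every $k$? Our process works at one scale of weights at a time, so this seems to need a further idea.

## References

[1] S. Assadi, G. Hoppenworth, and N. Wein: Covering approximate shortest paths with DAGs. In *Proceedings of STOC* (2025).

[2] A. Bernstein, D. Nanongkai, and C. Wulff-Nilsen: Negative-weight single-source shortest paths in near-linear time. In *Proceedings of FOCS* (2022).

[3] J. Bierkens, P. Fearnhead, and G. Roberts: The zig-zag process and super-efficient sampling for Bayesian analysis of big data. *Annals of Statistics*, **47** (2019), 1288–1320.

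[4] J. Blikstad: Breaking $O(nr)$ for matroid intersection. In *Proceedings of ICALP* (2021).

[5] J. Blikstad, J. van den Brand, S. Mukhopadhyay, and D. Nanongkai: Breaking the quadratic barrier for matroid intersection. In *Proceedings of STOC* (2021).

[6] N. Cao, J.T. Fineman, and K. Russell: Parallel shortest paths with negative edge weights. In *Proceedings of SPAA* (2022).

[7] D. Chakrabarty, Y.T. Lee, A. Sidford, S. Singla, and S.C. Wong: Faster matroid intersection. In *Proceedings of FOCS* (2019).

[8] J. Edmonds: Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications* (Gordon and Breach, New York, 1970), 69–87.

[9] A. Ene and H.L. Nguyen: A faster scaling algorithm for maximum weight matroid intersection. arXiv:2611.15822 (2026).

[10] A. Frank: A weighted matroid intersection algorithm. *Journal of Algorithms*, **2** (1981), 328–336.

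[11] S. Fujishige and X. Zhang: An efficient cost scaling algorithm for the independent assignment problem. *Journal of the Operations Research Society of Japan*, **38** (1995), 124–136.

[12] B. Haeupler, Y. Jiang, and T. Saranurak: Deterministic negative-weight shortest paths in nearly linear time via path covers. arXiv:2511.08551 (2025).

[13] B. Haeupler, Y. Jiang, and T. Saranurak: DAG projections: Reducing distance and flow problems to DAGs. Preprint (2026).

[14] C.-C. Huang, N. Kakimura, and N. Kamiyama: Exact and approximation algorithms for weighted matroid intersection. *Mathematical Programming*, **177** (2019), 85–112.

[15] R.W. Irving, T. Kavitha, K. Mehlhorn, D. Michail, and K.E. Paluch: Rank-maximal matchings. *ACM Transactions on Algorithms*, **2** (2006), 602–610.

[16] N. Kamiyama: Matroid intersection with priority constraints. *Journal of the Operations Research Society of Japan*, **56** (2013), 15–25.

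[17] R.M. Karp and M. Sipser: Maximum matchings in sparse random graphs. In *Proceedings of FOCS* (1981).

[18] Y.T. Lee, A. Sidford, and S.C. Wong: A faster cutting plane method and its implications for combinatorial and convex optimization. In *Proceedings of FOCS* (2015).

[19] J. Li: Deterministic padded decompositions and negative-weight shortest paths. Preprint (2025).

[20] R.M. Neal: Slice sampling. *Annals of Statistics*, **31** (2003), 705–767.

[21] H.L. Nguyen: A note on Cunningham's algorithm for matroid intersection. arXiv:1904.04129 (2019).

[22] A. Nishimura, D.B. Dunson, and J. Lu: Discontinuous Hamiltonian Monte Carlo for discrete parameters and discontinuous likelihoods. *Biometrika*, **107** (2020), 365–380.

[23] A. Schrijver: *Combinatorial Optimization: Polyhedra and Efficiency* (Springer, Berlin, 2003).

[24] T.-W. Tu: Subquadratic weighted matroid intersection under rank oracles. In *Proceedings of ISAAC* (2022).

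[25] X. Wang, V. Srinivasan, Q. Fu, S. Mitra, A. Wilson, and A. Wibisono: Accelerated convex optimization via Hamiltonian dynamics with deterministic integration time. arXiv:2606.17260 (2026).

[26] M. Watanabe: Subquadratic-query algorithms for finding another maximum matroid intersection. arXiv:2609.18199 (2026).
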